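# Stackelberg Vertex Cover on a Path with Several Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg Vertex Cover (StackVC), a leader prices some vertices of a graph, the other vertices have fixed weights, and a follower buys a cheapest vertex cover. The leader maximizes the amount paid for her vertices. Eickhoff, Kauther, and Peis solved this problem on a path in linear time. We ask what happens on a path when the same prices are offered, in unlimited supply, to several followers who each cover their own set of edges. For two followers we give an exact algorithm with quadratic running time. For any fixed number of at least three followers the problem is NP-hard, but solvable in pseudo-polynomial time for integer weights. If the number of followers is part of the input, it is strongly NP-hard but has a polynomial-time approximation scheme. The scheme extends to all graphs that exclude a fixed star as a minor.

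## 1 Introduction

A seller who knows her customers can anticipate their reaction to her prices. Stackelberg pricing games model this situation when the customers solve combinatorial problems. The seller, called the *leader*, first prices the resources she owns. Each customer, called a *follower*, then buys a cheapest feasible set of resources, using both the leader's resources and others whose prices are fixed.

In StackVC, introduced by Briest, Hoefer, and Krysta [4], the resources are the vertices of a graph and each follower must cover a set of edges. Even with one follower, the problem is APX-hard on bipartite graphs [12]. Eickhoff, Kauther, and Peis [7] showed that the single-follower game on a path can be solved in linear time. Their algorithm sets every price to one of two bounds, which it computes from the preceding prices.

A posted price usually applies to more than one customer. The leader can then no longer withhold a vertex from one follower while selling it cheaply to another, and the two bounds no longer suffice (Example 1). We therefore ask how many followers the leader can serve optimally on a path, and how well she can do beyond that number.

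Our algorithms allow each follower to have his own edge set, his own fixed weights, and a demand by which his payment is multiplied. Supply is unlimited throughout. Our first result is that two followers are tractable.

**Theorem 1.** *On a path with $n$ vertices, $k$ of them priceable, StackVC with two followers can be solved with $O(n+k^2)$ arithmetic operations.*

This does not extend to three followers unless P = NP. Call an instance *plain* if all followers have the same fixed weights and demand one, and all priceable vertices lie on the same side of the bipartition.

**Theorem 2.** *For plain instances on a path, StackVC is*

1. *NP-hard with three followers;*
2. *strongly NP-hard, and without an FPTAS unless P = NP, if the number of followers is part of the input. This holds even if every follower's edges form a subpath.*

For a fixed number of followers the hardness is only weak (Corollary 1). For an arbitrary number, the leader can still get within any fixed fraction of the optimum.

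**Theorem 3.** *Fix $b\ge 1$ and consider graphs without a $K_{1,b+1}$ minor; for $b=2$ these include all paths and cycles. For $n$ vertices, $m$ followers with positive integer demands of total $D$, and $0<\varepsilon\le 1/2$, prices that earn a $(1-\varepsilon)$ fraction of the optimal revenue can be computed with*
$$nm\,(\varepsilon^{-1}\log_2 2D)^{O(1/\varepsilon^2)}$$
*arithmetic operations. The hidden constant depends only on $b$.*

For unit demands and fixed $\varepsilon$, this is $nm^{1+o(1)}$. Together with known hardness results, Theorem 3 determines exactly which minor-closed classes admit an approximation scheme, assuming P ≠ NP (Corollary 2).

*Related work.* For $m$ followers of unit demand, Briest et al. [4] give an $O(\log k+\log m)$-approximation for general Stackelberg pricing and a $2m$-approximation for bipartite StackVC. We know of no better previous guarantee on paths. They also note that bipartite StackVC is NP-hard with two followers. Jungnitsch, Peis, and Schröder [12] study Stackelberg Max Closure. With unlimited supply it is APX-hard for two followers. With a single copy of each resource, which is a different model from ours, it is polynomial for two followers and NP-hard for three.

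Scheder and Tantow [14] extend the single-follower result of [7] to certain trees. They also give pseudo-polynomial algorithms for bipartite graphs of bounded treewidth. Their main tool splits an instance at a vertex by LP duality, and our Lemma 2 is a duality statement of the same kind. The new step for Theorem 1 is Lemma 3, which relates the dual solutions of two followers.

In the *highway problem*, each customer buys a whole interval of items or nothing. It is weakly [5] and in fact strongly [8] NP-hard, and it has a PTAS [10]. Our followers may buy arbitrary subsets, and neighboring priceable vertices may be complements or substitutes, so these results do not apply directly. Our three-follower reduction adapts the Partition reduction of [5]. Theorem 3 combines Baker's shifting technique [1] with the idea of protecting revenue by a small uniform discount, which is credited to Nisan (see [2]).

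## 2 The Model

Let $G=(V,E)$ be a graph whose vertices are partitioned into a set $F$ of *fixed-price* vertices and a set $P$ of $k$ *priceable* vertices. As in [7], no two priceable vertices are adjacent. Follower $j\in\{1,\dots,m\}$ has an edge set $E_j\subseteq E$, weights $\omega_j\colon F\to\mathbb Q_{\ge0}$, and a positive integer demand $d_j$. For $S\subseteq P$, let
$$c_j(S)=\min\{\omega_j(X): X\subseteq F,\ X\cup S\text{ covers }E_j\}.$$
This function is finite and non-increasing.

The leader chooses prices $\pi\in\mathbb R_{\ge0}^P$. A *best response* of follower $j$ is a set $S$ minimizing $c_j(S)+\pi(S)$. Equivalently, it is the priceable part of a minimum weight vertex cover (MWVC) of $E_j$. Ties favor the leader, so he buys a best response $S_j$ with maximum $\pi(S_j)$. The leader maximizes
$$R(\pi)=\sum_j d_j\,\pi(S_j).$$
Follower $j$ never pays more than $c_j(\emptyset)$, and the prices under which given sets are best responses form a polyhedron. Hence the maximum, denoted OPT, is attained.

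Negative prices do not help the leader, as remarked in [7]. We need this in the following form.

**Observation 1.** *If $S$ is a best response to $\pi\in\mathbb R^P$, then it is also a best response to $\pi^+=\max(\pi,0)$.*

*Proof.* The set $N$ of negatively priced vertices is contained in $S$. For every $S'$,
$$c_j(S)+\pi^+(S)=c_j(S)+\pi(S)-\pi(N)\le c_j(S'\cup N)+\pi(S'\cup N)-\pi(N)\le c_j(S')+\pi^+(S').\qquad\square$$

*StackVC on a path.* Write the path as $(v_1,\dots,v_n)$ with edges $e_i=v_iv_{i+1}$. Let $A$ and $B$ be the sets of vertices of odd and even index, respectively. Number the priceable vertices $p_1,\dots,p_k$ from left to right and put $\pi_i=\pi(p_i)$. They divide the edges into *segments* $0,\dots,k$. Segment $t$ lies between $p_t$ and $p_{t+1}$, and segments $0$ and $k$ extend to the ends of the path.

**Example 1.** Take the path with weights $(1,5,\pi_1,9,8,\pi_2,3,2,6)$ from [7], where the two bounds for $\pi_1$ are $5$ and $13$. A follower who covers all edges saves $13$, $11$, and $16$ in fixed weight by using $\{p_1\}$, $\{p_2\}$, and $\{p_1,p_2\}$, respectively. He buys both vertices only if $\pi_1\le5$ and $\pi_2\le3$. He buys $p_1$ alone only if $\pi_1\le\min(13,\pi_2+2)$.

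Add a second follower who covers only the edge between $p_2$ and its neighbor of weight $8$. He buys $p_2$ if and only if $\pi_2\le 8$. The unique optimum is now $\pi=(10,8)$, with revenue $18$. Thus $\pi_1$ lies strictly between its bounds, and it is determined by a follower who has no use for $p_1$.

## 3 Sketch of the Algorithm

We outline the algorithm for Theorem 1. A follower's best response can be certified by one number per segment, which we call his *transfer* (Section 4). Once the transfers and responses of all followers are fixed, each price can be chosen separately. This suggests a dynamic program whose states contain one transfer per follower. The difficulty is that transfers are real numbers that may depend on choices made far away.

*Overview.* For fixed responses, the leader's problem becomes a linear program with difference constraints. With two followers, its constraint graph is a ladder with one rail per follower. A simple path between two opposite nodes of a ladder uses only one rung. As a result, only $O(k)$ pairs of transfers per segment are relevant, whatever the responses are (Section 5). This gives the following algorithm.

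1. Compute the coefficients of Lemma 1 for both followers.
2. List the candidate pairs of transfers given by Lemma 3.
3. Find a best sequence of transfers and responses by dynamic programming (Section 6).
4. Read off the prices and replace negative ones by zero.

## 4 Structure of Best Responses

In this section we consider one follower on a path and omit his index. Let $\sigma_i=1$ if $p_i\in A$ and $\sigma_i=-1$ otherwise. Encode $S\subseteq P$ by $x\in\{0,1\}^k$, where $x_i=1$ means that $p_i\in A\cap S$ or $p_i\in B\setminus S$.

**Lemma 1 (Normal form).** *In $O(n)$ operations one can compute numbers $\rho_1,\dots,\rho_k$ and $g_1,\dots,g_{k-1}\ge0$ such that, for every $\pi\in\mathbb R^P$, the best responses are the minimizers of*
$$\Phi(x)=\sum_{i=1}^k(\sigma_i\pi_i-\rho_i)\,x_i+\sum_{t=1}^{k-1}g_t\,|x_t-x_{t+1}|.$$
*For integer weights, these numbers are multiples of $1/2$, and $g_t\le\omega(F)$.*

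*Proof.* Up to a term independent of $x$, we have $\pi(S)=\sum_i\sigma_i\pi_ix_i$. The cost $c(S)$ is a sum of contributions of the segments. Each outer segment contributes a function of one binary variable, which is affine. An inner segment $t$ contributes a function $\phi(x_t,x_{t+1})$. All values of these functions are obtained by the usual linear-time dynamic program for an MWVC of a path.

Let $C$ and $C'$ be covers of the follower's edges in the segment. Taking their union on $A$ and their intersection on $B$ gives a cover. So does taking their intersection on $A$ and their union on $B$. The two new covers have the same total weight as $C$ and $C'$. Hence
$$g_t:=\tfrac12\bigl(\phi(1,0)+\phi(0,1)-\phi(0,0)-\phi(1,1)\bigr)\ge0.$$
The function $\phi(x_t,x_{t+1})-g_t|x_t-x_{t+1}|$ is affine on $\{0,1\}^2$. Collecting the linear terms defines $\rho$, and the last assertion follows from these formulas. $\square$

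Put $g_0=g_k=0$.

**Lemma 2 (Transfers).** *The set $S$ encoded by $x$ is a best response to $\pi\in\mathbb R^P$ if and only if there are numbers $f_0,\dots,f_k$ with the following properties.*

- **(a)** *$|f_t|\le g_t$ for all $t$. If $1\le t<k$ and $x_t\ne x_{t+1}$, then $f_t=g_t(x_t-x_{t+1})$.*
- **(b)** *With $\theta_i=\sigma_i(\rho_i+f_{i-1}-f_i)$, we have $\pi_i\le\theta_i$ if $p_i\in S$, and $\pi_i\ge\theta_i$ otherwise.*

*Proof.* The formula for $\Phi$ defines a convex function on $[0,1]^k$. Its value at $x$ is the average, over $\tau\in(0,1)$, of its values at the indicator vectors of $\{i:x_i>\tau\}$. So a binary vector minimizes $\Phi$ on $\{0,1\}^k$ if and only if it does so on $[0,1]^k$. This holds if and only if some subgradient at $x$ is nonpositive where $x_i=1$ and nonnegative where $x_i=0$.

The subgradients at $x$ are exactly the vectors with coordinates
$$\sigma_i\pi_i-\rho_i+f_i-f_{i-1}=\sigma_i(\pi_i-\theta_i),$$
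where $f$ satisfies (a). By our encoding, the sign conditions are (b). $\square$

## 5 Interactions between Followers

From now on a superscript $j$ denotes the follower. A *solution* consists of prices $\pi\in\mathbb R^P$ and, for each $j$, a response $S_j$ and transfers $f^j$ satisfying (a) and (b). Its *value* is $\sum_jd_j\pi(S_j)$. By Lemma 2 and Observation 1, this value is at most $R(\pi^+)$, and the maximum value of a solution is OPT.

Fix the responses of a solution of value OPT. Optimizing over prices and transfers is then a linear program. Put $r^j_t=\sum_{i\le t}\rho^j_i$ and change variables to
$$z_t=\sum_{i\le t}\sigma_i\pi_i,\qquad \lambda^j_t=z_t-r^j_t+f^j_t\qquad(0\le t\le k).$$
Besides $z_0=0$, there are two kinds of constraints.

- Condition (a) confines $\lambda^j_t-z_t+r^j_t$ to the interval $[-g^j_t,g^j_t]$ or to one of its endpoints.
- Condition (b) prescribes the sign of $\lambda^j_i-\lambda^j_{i-1}=\sigma_i(\pi_i-\theta^j_i)$.

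The *constraint graph* has the variables as nodes, and its edges are $z_t\lambda^j_t$ and $\lambda^j_{i-1}\lambda^j_i$. An edge of the first kind is *tight* if $|f^j_t|=g^j_t$. An edge of the second kind is *tight* if $\lambda^j_{i-1}=\lambda^j_i$.

**Observation 2.** *For any number of followers, there is a solution of value OPT whose tight edges form a connected spanning subgraph of the constraint graph.*

*Proof.* The constraint graph is connected and $z_0=0$, so the feasible polyhedron contains no line. The optimum is therefore attained at a vertex. Suppose the tight edges at this vertex had a component not containing $z_0$. All variables of that component could be shifted slightly in either direction, which is impossible at a vertex. $\square$

Now let $m=2$. For a pair $f=(f^1,f^2)$, define $\Delta_t(f)=(f^1-r^1_t)-(f^2-r^2_t)$, and let
$$\mathcal D=\bigl\{\Delta_s(\pm g^1_s,\pm g^2_s):0\le s\le k\bigr\},$$
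with all four choices of signs. Let $Q_t$ be the set of pairs $f$ such that $\Delta_t(f)\in\mathcal D$ and $|f^j|\le g^j_t$ for both $j$, with equality for at least one $j$. Each element of $\mathcal D$ accounts for at most four pairs, so $|Q_t|\le16(k+1)$. These sets do not depend on the responses.

**Lemma 3 (Ladder lemma).** *With two followers, some solution of value OPT satisfies $(f^1_t,f^2_t)\in Q_t$ for every $t$.*

*Proof.* Take the solution from Observation 2. The constraint graph is a ladder with rails $(\lambda^j_0,\dots,\lambda^j_k)$ and subdivided rungs $(\lambda^1_s,z_s,\lambda^2_s)$. Some tight edge meets $z_t$, so $|f^j_t|=g^j_t$ for at least one $j$.

Consider a simple path of tight edges from $\lambda^1_t$ to $\lambda^2_t$. It follows the first rail until it crosses some rung $s$. Both edges of this rung are tight, so $\lambda^1_s-\lambda^2_s=\Delta_s(f^1_s,f^2_s)\in\mathcal D$. If $s=t$, we are done. By symmetry, let $s>t$.

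After reaching $\lambda^2_s$, the path cannot proceed to larger indices, because it could return only through $\lambda^1_s$ or $\lambda^2_s$. Nor can it use a rung between $t$ and $s$, since each such rung leads to a node already visited. So it follows the second rail back to $\lambda^2_t$. Thus both rails are tight between $t$ and $s$, and
$$\Delta_t(f^1_t,f^2_t)=\lambda^1_t-\lambda^2_t=\lambda^1_s-\lambda^2_s\in\mathcal D.\qquad\square$$

## 6 Proof of Theorem 1

A *state* at stage $i\in\{0,\dots,k\}$ consists of bits $(x^j_i)_j$ and transfers $(f^j_i)_j\in Q_i$. The bits at stage $0$ are irrelevant. Two states at stages $i-1$ and $i$ determine the thresholds $\theta^j_i$ and the set $J$ of followers who buy $p_i$. We allow the transition between them if the transfers $f^j_{i-1}$ satisfy (a) and
$$\max_{j\notin J}\theta^j_i\le\min_{j\in J}\theta^j_i.$$
This inequality, which is vacuous if either index set is empty, says that some $\pi_i$ satisfies (b) for all followers.

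If $J\neq\emptyset$, the best such price is $\pi_i=\min_{j\in J}\theta^j_i$, and the transition has value $\pi_i\sum_{j\in J}d_j$. If $J=\emptyset$, we set $\pi_i=\max_j\theta^j_i$, and the value is zero.

Every sequence of allowed transitions from stage $0$ to stage $k$ gives a solution whose value is the sum of the transition values. By Lemma 3, some sequence has value OPT. Dynamic programming finds a best sequence, and its prices satisfy $R(\pi^+)=\mathrm{OPT}$.

*Time complexity.* Computing the coefficients and sorting $\mathcal D$ takes $O(n+k\log k)$ operations. Each stage has $O(k)$ states. To process a stage in $O(k)$ operations, fix the old and new bits, for which there are sixteen choices, and discard the old states that violate (a). Let $\Delta$ and $\Delta'$ be the values of $\Delta_{i-1}$ and $\Delta_i$ at the old and new transfers. Then
$$\theta^1_i-\theta^2_i=\sigma_i(\Delta-\Delta').$$
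Hence the sign of $\Delta-\Delta'$ determines whether the transition is allowed and which threshold becomes the price. For each sign, the transition value is a function of the old state plus a function of the new state. Prefix and suffix maxima along the sorted list $\mathcal D$ therefore give the best predecessor of each new state in constant time. The total is $O(n+k^2)$. $\square$

**Corollary 1.** *For every fixed number of followers, StackVC on a path with integer weights is solvable in pseudo-polynomial time.*

*Proof.* In the solution from Observation 2, the difference along every tight edge is a multiple of $1/2$. Hence so is every transfer. Run the same dynamic program with $Q_t$ replaced by the set of all half-integral vectors satisfying $|f^j|\le g^j_t$ for all $j$. There are at most $(4\max_j\omega_j(F)+1)^m$ of them. $\square$

## 7 Proof of Theorem 2

Both reductions place all priceable vertices in $A$ and define the weights through positive *labels* $y_i$ on the edges $e_i$. The weight of a fixed-price vertex is the sum of its incident labels. For a priceable vertex $p_t$, we call this sum its *nominal price* $\nu_t$.

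Given prices $\pi$, let $\zeta_t=\sum_{s\le t}(\pi_s-\nu_s)$. For an edge $e_i$ in segment $t$, define the *shifted label*
$$y'_i=\begin{cases}y_i+\zeta_t&\text{if $i$ is odd,}\\ y_i-\zeta_t&\text{if $i$ is even.}\end{cases}$$
The two shifts cancel at an inner fixed-price vertex, and they add up to $\pi_t-\nu_t$ at $p_t$. This gives the following.

**Observation 3.** *The weight or price of every inner vertex equals the sum of its incident shifted labels. If $\zeta_k=0$, this also holds for the two end vertices.*

### 7.1 Three Followers

We reduce from the NP-complete problem Partition [13]: given positive integers $a_1,\dots,a_N$, are there signs $s_t\in\{-1,1\}$ with $\sum_ts_ta_t=0$?

Put $u=2\sum_ta_t$, $q_{2t-1}=u+a_t$, and $q_{2t}=u$. The path consists of $N$ consecutive pieces of eight edges each. With $q=q_{2t-1}$, the labels of piece $t$ are
$$q,\quad q,\quad 2q,\quad 2q,\quad 2u,\quad 2u,\quad u,\quad u.$$
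The vertex between its second and third edges is $p_{2t-1}$, and the vertex between its sixth and seventh edges is $p_{2t}$. Thus every $p_i$ lies in $A$, has nominal price $3q_i$, and has neighbors of weights $2q_i$ and $4q_i$.

Follower 1 covers the whole path. Follower 2 covers the edge from each $p_i$ to its lighter neighbor, and follower 3 covers the edge from each $p_i$ to its heavier neighbor. The next lemma proves part 1 of Theorem 2.

**Lemma 4.** *$\mathrm{OPT}\ge7\sum_iq_i$ if and only if the Partition instance is solvable.*

*Proof.* The edges of follower 2 form a matching, as do those of follower 3. Together they pay at most $4q_i$ for $p_i$, with equality exactly when $\pi_i\in\{2q_i,4q_i\}$.

Let $Y$ be the sum of all labels, let $C$ be the cover bought by follower 1, and put $S=C\cap P$. The cover $B$ has weight $Y$, and $C$ meets every edge. Hence
$$\omega(C\cap F)+\pi(S)\le Y\le\omega(C\cap F)+\nu(S).$$
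So follower 1 pays at most $\nu(P)=3\sum_iq_i$, and equality requires $S=P$ and $\pi(P)=\nu(P)$.

Revenue $7\sum_iq_i$ therefore requires $\pi_i=(3+\tau_i)q_i$ with signs $\tau_i$ that satisfy
$$0=\sum_i\tau_iq_i=u\sum_i\tau_i+\sum_t\tau_{2t-1}a_t.$$
The last sum is a multiple of $u$ of absolute value at most $u/2$. It is thus zero, which solves Partition.

Conversely, given a solution $s$, set $\pi_{2t-1}=(3+s_t)q_{2t-1}$ and $\pi_{2t}=(3-s_t)u$. Then $|\zeta_{2t}|\le u/2$, $|\zeta_{2t-1}|\le3u/2$, and $\zeta_k=0$. All labels are at least $u$, and those in odd segments are at least $2u$. So all shifted labels are positive. By Observation 3, every cover weighs at least their sum, and $A$ weighs exactly their sum. Follower 1 thus buys all of $P$ and pays $3\sum_iq_i$. The other two followers pay $4\sum_iq_i$. $\square$

### 7.2 Many Followers

Deciding whether a planar graph $H$ of maximum degree four is 3-colorable is NP-complete [9]. Every such graph has a two-page book embedding, which can be computed in polynomial time [3]. That is, we may number its vertices $0,\dots,k$ and assign each edge to page $0$ or page $1$ so that no page contains edges $\{a,b\}$ and $\{a',b'\}$ with $a<a'<b<b'$. We represent the two pages by the even and the odd edges of the path.

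*Arcs.* An *arc* is a triple $(a,b,\delta)$ with $a<b$, assigned to a page. We create two types of groups of arcs.

- For each $t\in\{1,\dots,k\}$, a *price group* consists of the arcs $(t-1,t,\delta)$ with $\delta\in\{-2,\dots,2\}$, on page $0$.
- For each edge $\{a,b\}$ of $H$ with $a<b$, an *edge group* consists of the arcs $(a,b,\delta)$ with $\delta\in\{\pm1,\pm2\}$, on the page of that edge.

Arcs in different groups count as distinct. Let $N$ be the number of arcs, $h=6k+5$, and $M=2h(N+1)$. The *budget* of the arc $(a,b,\delta)$ is $(b-a)M+\delta$.

*The path.* The path has priceable vertices $p_1,\dots,p_k$. Each arc $(a,b,\delta)$ gets two edges of its own, a *left marker* in segment $a$ and a *right marker* in segment $b$.

We fill the segments from left to right. For each page, we first place the right markers, in the reverse order of their left markers. We then place the left markers in order of non-increasing $b$. Since arcs of one page do not cross, their marker intervals are pairwise nested or disjoint.

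We insert *filler* edges so that the index of every marker has the parity of its page, and every $p_t$ lies in $A$ and between two fillers. Fillers have label $M/2$, so every nominal price is $M$.

Suppose the arc $(a,b,\delta)$ is enclosed by exactly $q-1$ other arcs of its page, where $1\le q\le N$. Its markers get the labels $hq$ and $hq+\delta$. The label $hq+\delta$ goes to the right marker on page $0$, and to the left marker on page $1$. A follower *of this arc* covers the edges strictly between its two markers.

**Lemma 5.** *Suppose $|\pi_t-M|\le3$ for all $t$. A follower of the arc $(a,b,\delta)$ buys all of $p_{a+1},\dots,p_b$ if their total price is at most the budget of the arc, and none of them otherwise.*

*Proof.* Let the markers be $e_l$ and $e_r$. For a cover $C\subseteq\{v_{l+1},\dots,v_r\}$ of his edges, let $I(C)$ be the set of indices $i\in[l,r]$ such that both ends of $e_i$ lie in $C\cup\{v_l,v_{r+1}\}$. By Observation 3, the weight of $C$ is
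$$\sum_{l<i<r}y'_i+\sum_{i\in I(C)}y'_i.$$
The set $I(C)$ contains an index with the parity of $l$. Otherwise we would get $v_{l+1}\notin C$, $v_{l+2}\in C$, $v_{l+3}\notin C$, and so on, ending with $v_r\in C$ and hence $r\in I(C)$.

We have $|\zeta_t|\le3k$, so all shifted labels are positive, and $y'_l,y'_r\le hq+2+3k$. An edge of the same parity strictly between $e_l$ and $e_r$ is a filler or a marker of an enclosed arc. Its shifted label is at least $h(q+1)-2-3k$, which exceeds $hq+2+3k$.

Hence an MWVC has $I(C)=\{l\}$ or $I(C)=\{r\}$. These cases correspond to the covers $\{v_{l+1},v_{l+3},\dots,v_{r-1}\}$ and $\{v_{l+2},v_{l+4},\dots,v_r\}$. One of them lies in $A$ and the other in $B$.

On page $0$, the first lies in $A$, and it is optimal if and only if $hq-\zeta_a\le hq+\delta-\zeta_b$. On page $1$, the second lies in $A$, and it is optimal if and only if $hq+\zeta_b\le hq+\delta+\zeta_a$. Both conditions say that $\zeta_b-\zeta_a\le\delta$, which is the budget condition. $\square$

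The edges of a follower in a price group meet only one priceable vertex $p_t$. He pays for it exactly when $\pi_t$ is at most a fixed threshold, and Lemma 5 shows that this threshold is his budget. For these followers, the budget rule therefore describes the payment at all prices.

*Multiplicities.* For an edge group, let $\Lambda$ be the product of its budgets. We assign followers to its arcs so that, for each of its budgets $\beta$, exactly $\Lambda/\beta$ followers have budget at least $\beta$. Let $m'$ be the total number of followers in edge groups and put $W=1+m'\omega(F)$. At any prices, the edge groups together pay at most $W-1$.

We treat each price group in the same way, taking for $\Lambda$ the product of its budgets multiplied by $W$. Let $\Lambda^*$ be the sum of $\Lambda$ over all groups. Each group has at most five budgets. So all weights, the number of followers, and $\Lambda^*$ are bounded by a polynomial in $k$.

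Consider a group that obeys the budget rule, and let $s$ be the total price of its priceable vertices. If $s$ exceeds all its budgets, it pays nothing. Otherwise let $\beta$ be its smallest budget with $\beta\ge s$. Then it pays
$$\Lambda-(\beta-s)\,\Lambda/\beta.\tag{1}$$
Here $\Lambda/\beta\ge1$, and $\Lambda/\beta\ge W$ for a price group.

**Lemma 6.** *If $H$ is 3-colorable, then $\mathrm{OPT}\ge\Lambda^*$. Otherwise $\mathrm{OPT}\le\Lambda^*-1$.*

*Proof.* Given a proper coloring $\chi$ with colors $0,1,2$, set $\pi_t=M+\chi(t)-\chi(t-1)$. In every group, $s$ equals one of the budgets. By Lemma 5 and (1), the revenue is $\Lambda^*$.

Conversely, suppose $R(\pi)>\Lambda^*-1$. If $|\pi_t-M|>3$ for some $t$, then price group $t$ pays at least $W$ less than its $\Lambda$. The edge groups pay at most $W-1$, so $R(\pi)\le\Lambda^*-1$, a contradiction.

Thus Lemma 5 applies to all groups. By (1), every group has a budget $\beta\ge s$, and the differences $\beta-s$ sum to less than one over all groups. Let $\hat\pi_t$ be this budget for price group $t$. For the group of an edge $\{a,b\}$, the integers $\sum_{a<t\le b}\hat\pi_t$ and $\beta$ differ by less than one, so they are equal.

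Define $\chi(a)=\sum_{t\le a}(\hat\pi_t-M)$. Then $\chi(b)-\chi(a)\in\{\pm1,\pm2\}$ for every edge $\{a,b\}$. Hence $\chi\bmod3$ is a proper coloring. $\square$

All numbers in the instance are polynomially bounded, so the problem is strongly NP-hard. An FPTAS run with $\varepsilon=1/(2\Lambda^*)$ would distinguish the two cases in polynomial time. This completes the proof of Theorem 2.

## 8 Proof of Theorem 3

We cut the instance at a sparse set of priceable vertices by prescribing which of them each follower buys. This separates the followers' problems into small blocks, but makes their responses slightly suboptimal. A small uniform discount then ensures that their true responses yield almost the same revenue.

### 8.1 Layers and Local Revenue

Let $G$ have no $K_{1,b+1}$ minor.

**Lemma 7.** *The set $P$ can be partitioned into layers $L_1,L_2,\dots$ of size at most $b$ such that every $c_j(S)$ is a sum of functions of the sets $S\cap(L_i\cup L_{i+1})$. For fixed $b$, all these functions can be tabulated in $O(nm)$ operations.*

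*Proof.* In a connected minor of $G$, every level of a breadth-first search has at most $b$ vertices. Otherwise, contracting the earlier levels would give a $K_{1,b+1}$ minor.

Contract each component of $G-P$ to one vertex. In each component of the resulting bipartite graph that meets $P$, start a breadth-first search at a priceable vertex. The even levels, listed component by component, are the layers. Every component of $G-P$ has its neighbors in two consecutive layers, and $c_j$ is the sum of the contributions of these components.

Each component of $G-P$ itself has breadth-first levels of size at most $b$. Dynamic programming over these levels computes its contribution in linear time. $\square$

For $p\in P$, define
$$T_j(p)=\max_{S\subseteq P\setminus\{p\}}\bigl(c_j(S)-c_j(S\cup\{p\})\bigr),\qquad U(p)=\max_{x\ge0}\ x\!\!\sum_{j:\,T_j(p)\ge x}\!\!d_j.$$
No best response of follower $j$ contains $p$ if $\pi(p)>T_j(p)$. Note that $U(p)\ge T_j(p)$ for all $j$.

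The difference in the definition of $T_j(p)$ depends only on the vertices of $S$ in the layer of $p$ and its two adjacent layers. So $T_j(p)$ is computable from the tables in constant time, and $U(p)$ is obtained by sorting these values. Put $\gamma=27^b$.

**Lemma 8.** $\sum_{p\in P}U(p)\le\gamma\cdot\mathrm{OPT}$.

*Proof.* Let $x_p$ attain the maximum in $U(p)$. Independently for each $p$, choose one of the prices $0$, $x_p$, and $U(p)+1$, each with probability $1/3$.

Fix $p$ and $j$ with $T_j(p)\ge x_p>0$, and let $S$ attain $T_j(p)$. Consider the event that $p$ has price $x_p$, and that every other vertex $p'$ in the three layers around $p$ has price $0$ if $p'\in S$ and price $U(p')+1$ otherwise. It has probability at least $3^{-3b}=1/\gamma$.

Suppose that follower $j$ does not buy $p$ in this event. Adding all free vertices to his response gives a best response with the same payment that agrees with $S$ on the three layers. Adding $p$ then saves $T_j(p)\ge x_p$. This gives a best response with a larger payment, contrary to the tie-breaking rule.

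So he buys $p$ with probability at least $1/\gamma$. Summing over $p$ and $j$, the expected revenue is at least $\sum_pU(p)/\gamma$. $\square$

### 8.2 Cutting the Instance

We show how to obtain revenue $(1-6\varepsilon)\mathrm{OPT}$ for rational $\varepsilon<1/6$. Rescaling $\varepsilon$ then gives the theorem.

Let $K=\lceil\gamma/\varepsilon^2\rceil$. Among the $K$ residue classes of layer indices modulo $K$, choose one whose union $Z$ minimizes $U(Z)=\sum_{p\in Z}U(p)$. By Lemma 8, $U(Z)\le\varepsilon^2\mathrm{OPT}$. These *cut layers* separate the others into *blocks* of fewer than $K$ layers.

Given $\pi\ge0$, let $Z_j=\{p\in Z:\pi(p)\le T_j(p)\}$. The *forced response* $\tilde S_j$ minimizes $c_j(S)+\pi(S)$ subject to $S\cap Z=Z_j$. By Lemma 7, this minimization splits over the blocks. We break ties lexicographically within each block and put
$$\tilde R(\pi)=\sum_jd_j\,\pi(\tilde S_j).$$

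A best response avoids $Z\setminus Z_j$, and adding $Z_j$ to it costs at most $\eta_j:=\pi(Z_j)$. Consequently,
$$c_j(\tilde S_j)+\pi(\tilde S_j)\le c_j(S)+\pi(S)+\eta_j\quad\text{for all }S\subseteq P.\tag{2}$$
By the definition of $U$, these errors satisfy, for every $\pi\ge 0$,
$$\sum_jd_j\eta_j\le U(Z)\le\varepsilon^2\mathrm{OPT}.\tag{3}$$

**Lemma 9.** *For all $\pi\ge0$, we have $R((1-\varepsilon)\pi)\ge(1-\varepsilon)\bigl(\tilde R(\pi)-\varepsilon\,\mathrm{OPT}\bigr)$.*

*Proof.* Let $S_j$ be the set bought at prices $(1-\varepsilon)\pi$. Then
$$c_j(S_j)+(1-\varepsilon)\pi(S_j)\le c_j(\tilde S_j)+(1-\varepsilon)\pi(\tilde S_j).$$
Adding (2) with $S=S_j$ gives $\varepsilon\pi(\tilde S_j)\le\varepsilon\pi(S_j)+\eta_j$. Multiply by $d_j$, sum over $j$, and use (3). $\square$

Put $\ell(p)=\varepsilon^2U(p)/(\gamma D)$. The *candidate prices* of $p$ are $0$ and all numbers $\ell(p)(1+\varepsilon^2)^i\le2U(p)$ with $i=0,1,2,\dots$

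**Lemma 10.** *Some vector $\pi$ of candidate prices satisfies $\tilde R(\pi)\ge(1-4\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $\pi^*$ be optimal, with responses $S^*_j$. We may assume $\pi^*(p)\le2U(p)$. Indeed, nobody buys $p$ at a price above $U(p)$, and if $U(p)=0$, then no $c_j$ depends on $p$.

Let $\pi(p)$ be the largest candidate not exceeding $(1-\varepsilon)\pi^*(p)$. Then $(1-\varepsilon)\pi^*\le(1+\varepsilon^2)\pi+\ell$ in every coordinate, and hence
$$\varepsilon\pi^*\le\pi^*-\pi,\qquad(1-\varepsilon)(\pi^*-\pi)\le\varepsilon(1+\varepsilon)\pi+\ell.\tag{4}$$

Let $\tilde S_j$ be the forced response to $\pi$. We have $c_j(S^*_j)+\pi^*(S^*_j)\le c_j(\tilde S_j)+\pi^*(\tilde S_j)$. Adding (2) with $S=S^*_j$ gives
$$(\pi^*-\pi)(S^*_j)\le(\pi^*-\pi)(\tilde S_j)+\eta_j.$$
By (4), it follows that
$$\varepsilon(1-\varepsilon)\pi^*(S^*_j)\le\varepsilon(1+\varepsilon)\pi(\tilde S_j)+\ell(P)+\eta_j.$$

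Multiply by $d_j$ and sum over $j$. Lemma 8 gives $D\,\ell(P)\le\varepsilon^2\mathrm{OPT}$. Together with (3), we obtain $(1-3\varepsilon)\mathrm{OPT}\le(1+\varepsilon)\tilde R(\pi)$, which implies the claim. $\square$

The algorithm finds a vector $\pi$ of candidate prices that maximizes $\tilde R$, and outputs $(1-\varepsilon)\pi$. By Lemmas 9 and 10, its revenue is at least $(1-\varepsilon)(1-5\varepsilon)\mathrm{OPT}\ge(1-6\varepsilon)\mathrm{OPT}$.

*Time complexity.* Each vertex has $\Gamma=O(\varepsilon^{-2}\log(\gamma D/\varepsilon))$ candidate prices. The contribution of a cut layer to $\tilde R$ depends only on its own prices. The contribution of a block depends only on its prices and those of the adjacent cut layers.

For each block we enumerate these at most $\Gamma^{b(K+1)}$ price vectors. For each vector and each follower, we find the forced response by trying the at most $2^{bK}$ subsets of the block. A dynamic program whose states are the price vectors of the cut layers then maximizes $\tilde R$. For fixed $b$ we have $K=O(1/\varepsilon^2)$, which gives the bound in Theorem 3. $\square$

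### 8.3 Minor-Closed Classes

The restriction on the graph cannot be relaxed to any other minor-closed class unless P = NP. The negative half of the next statement follows from [6] and [11]; we include the short argument.

**Corollary 2.** *On a minor-closed class of graphs, StackVC with arbitrarily many followers has a PTAS if the class misses some star. Otherwise it has no constant-factor approximation unless P = NP.*

*Proof.* The first statement is Theorem 3. For the second, consider Unique Coverage: given a family of sets, choose elements so that as many sets as possible contain exactly one chosen element. This problem is NP-hard to approximate within any constant factor [11].

Following [6], take a star whose center has weight one and whose priceable leaves are the elements. Each set $X$ gives a follower who covers the edges to $X$. He pays $\pi(X)$ if $\pi(X)\le1$, and nothing otherwise. Prices in $\{0,1\}$ therefore earn exactly the Unique Coverage objective.

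Conversely, given any $\pi$, choose each leaf $p$ independently with probability $\min(1,\pi(p)/2)$. A set with $\pi(X)\le1$ is hit exactly once with probability at least $\frac{\pi(X)}2\bigl(1-\frac{\pi(X)}2\bigr)\ge\frac{\pi(X)}4$. The method of conditional expectations thus yields a Unique Coverage solution of value at least $R(\pi)/4$. $\square$

## 9 Conclusion and Outlook

On a path with unlimited supply, StackVC is polynomial for at most two followers, weakly NP-hard for every larger fixed number, and strongly NP-hard with a PTAS when the number is part of the input. The algorithms allow individual weights and demands, while the hardness results need neither.

It remains open whether two followers can be handled in linear time, as one follower can, and whether the exponent $1/\varepsilon^2$ in Theorem 3 can be reduced. We have also not treated limited supply, where the followers compete for the leader's vertices.
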